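# A SHORT TERMINATION PROOF FOR SAFEGUARDED ALADIN UNDER QUADRATIC GROWTH AND EXACT PENALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the finite termination theorem of Houska, Frasch, and Diehl for the distributed optimization method ALADIN. The theorem cannot be proved at its stated strength, because it is false: the method can stall on a smooth convex problem in two variables. A corrected theorem is given a short proof that uses neither strong duality nor convergence of the dual iterates. It requires a safeguard on the dual search direction, quadratic growth of the decoupled problems, a constraint qualification at one feasible point, and a merit function that is bounded below and dominates the dual value. Counterexamples show that the safeguard, the growth condition, and the domination condition cannot be omitted. For bounded, regular constraints, suitable parameters are shown to enforce the last two conditions. This holds from every initial point if the local constraint sets are convex, and from nearly feasible points, with globally solved subproblems, if they are not.

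## 1. Introduction

Many distributed optimization problems have the form

$$\min_z\ \sum_{i=1}^N f_i(z_i)\quad\text{s.t.}\quad \sum_{i=1}^N A_iz_i=b,\qquad h_i(z_i)\le 0,\quad i\in\{1,\dots,N\}. \tag{1.1}$$

Here, $f_i:\mathbb R^n\to\mathbb R$ and $h_i:\mathbb R^n\to\mathbb R^{n_h}$ are twice continuously differentiable and possibly non-convex, $A_i\in\mathbb R^{m\times n}$, and $b\in\mathbb R^m$. The Augmented Lagrangian based Alternating Direction Inexact Newton method (ALADIN) of Houska, Frasch, and Diehl [9] alternates between decoupled nonlinear programs and a coupled quadratic program (QP). Its main global result, Theorem 2 of [9], asserts that a globalization routine makes the method stop after finitely many iterations. The argument passes through an auxiliary proximal problem, whose duality gap is analyzed by an implicit function theorem.

Later work has mostly quoted this result or studied other variants. Engelmann et al. [7] restate it for optimal power flow and refer to [9] for the proof. For convex problems, convergence without a line search is established in [10], and a consensus variant with Hessian updates is analyzed in [5]. The closest attempt at a simpler non-convex analysis is due to Du, Wang, Zhou, and Mao [4]; see also [6]. It concerns a different, bi-level method for consensus problems without inequality constraints, and it relies on a convergence theorem for the inner convex solver.

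The proof below requires no inner iteration to converge. It rests on two observations. A dual step raises the dual value by at least a fixed multiple of the squared coupling residual. Once this residual is small, the primal descent test is passed.

### Outline of the Paper and Contributions

Section 2 reviews ALADIN and shows that Theorem 2 of [9] is false as stated. Consequently, this paper proves a corrected statement, not the original one. Section 3 contains the correction and its short proof, under a growth condition and an exactness condition. Section 4 derives both conditions from assumptions on the problem, the parameters, and the initial point. Section 5 compares the argument with earlier ones, and Section 6 concludes.

### Notation

Write $f(z)=\sum_i f_i(z_i)$, $A=[A_1,\dots,A_N]$, and $r(z)=Az-b$. Let $h$ stack the functions $h_i$, and set

$$F=\{z\mid h(z)\le0\},\qquad X=\{z\in F\mid r(z)=0\},\qquad \theta(z)=\|r(z)\|_1+\|h(z)_+\|_1 .$$

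The subscript $+$ denotes the componentwise positive part, and unmarked norms are Euclidean or spectral. The linear independence constraint qualification (LICQ) *for $F$* refers to the gradients of the active components of $h$. LICQ *for $X$* refers to these gradients together with the rows of $A$. A KKT point is *regular* if it satisfies LICQ, strict complementarity, and the second order sufficient condition. Numbers of statements and equations in [9] follow its manuscript version.

## 2. Review of ALADIN and Its Termination Theorem

This section states the method and identifies three obstacles to termination. Fix $\rho,\bar\lambda,\bar\kappa,\epsilon>0$, $\gamma\in(0,1)$, and $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_N)\succ0$ with smallest eigenvalue $\sigma$. At the current iterate $(x,\lambda)$, define

$$P(z)=\frac\rho2(z-x)^{\mathsf T}\Sigma(z-x),\qquad L(z)=f(z)+\lambda^{\mathsf T}r(z)+P(z).$$

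The dual function and the merit function are

$$V(x,\lambda)=\inf_{z\in F}L(z),\qquad \Phi(z)=f(z)+\bar\lambda\|r(z)\|_1+\bar\kappa\|h(z)_+\|_1 .$$

Algorithms 2 and 3 of [9] can now be combined as follows.

---

**Algorithm 1: ALADIN with Globalization**

**Input:** An initial point $(x,\lambda)=(x^0,\lambda^0)$.

**Repeat:**

1. Find a local or global minimizer $y$ of $L$ on $F$, with multiplier $\kappa$. This problem splits into $N$ independent problems.

2. Stop if $\|r(y)\|_1\le\epsilon$ and $\rho\|\Sigma_i(y_i-x_i)\|_1\le\epsilon$ for all $i$.

3. Let $C^*$ be the Jacobian of $h$ at $y$ with its inactive rows set to zero. Choose $\mu>0$ and block diagonal matrices $H\succeq0$ and $C\approx C^*$. With $g=\nabla f(y)+(C^*-C)^{\mathsf T}\kappa$, solve
$$\min_{\Delta y,s}\ \tfrac12\Delta y^{\mathsf T}H\Delta y+g^{\mathsf T}\Delta y+\lambda^{\mathsf T}s+\tfrac\mu2\|s\|^2\quad\text{s.t.}\quad r(y+\Delta y)=s,\quad C\Delta y=0 .$$
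The multiplier of the first constraint is $\lambda_{\rm QP}=\lambda+\mu s$.

4. Set $D=P(y)+\bar\lambda\|r(y)\|_1$, and call $z$ *acceptable* if $\Phi(x)-\Phi(z)\ge\gamma D$. The first applicable rule defines the next iterate.

   a) If $y+\Delta y$ is acceptable, set $(x^+,\lambda^+)=(y+\Delta y,\lambda_{\rm QP})$.

   b) If $y$ is acceptable, set $(x^+,\lambda^+)=(y,\lambda)$.

   c) With $d=\lambda_{\rm QP}-\lambda$, set $(x^+,\lambda^+)=(x,\lambda+\alpha d)$, where $\alpha$ maximizes $V(x,\lambda+\alpha d)$ over $[0,1]$.

---

As in [9], the subproblems are assumed to have solutions. The line search in [9] is over $(0,1]$, where a maximizer need not exist. Including $\alpha=0$ has no effect on Examples 2.1 and 2.2.

Theorem 2 of [9] asserts termination from every initial point, for sufficiently large $\rho$ and $\mu$, under the following hypotheses:

- Problem (1.1) has a minimizer, its local minimizers are regular, and LICQ holds.
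- The Hessian of $f$ is bounded on $F$.
- The projection of $x$ onto $X$ in the $\Sigma$-norm is a regular KKT point of the projection problem.
- The weights $\bar\lambda,\bar\kappa$ are so large that $\Phi$ is an exact penalty function for (1.1). The proof takes this to include that $\Phi$ is bounded below.

The argument in [9] introduces $Z(x)=\min_{z\in X}\{f(z)+P(z)\}$ and uses three assertions. First, repeated application of Step c) maximizes $V(x,\cdot)$. Second, $\sup_\lambda V(x,\lambda)=Z(x)$, which is Lemma 1 of [9]. Third, $Z(x)\le\Phi(x)$, which is used to derive inequality (6.6) there. The following examples refute these assertions in turn. All have $N=1$ and $\Sigma=I$.

**EXAMPLE 2.1.** *Let $\varphi(p)=\sqrt{1+p^2}$ and consider*

$$\min_{u,v}\ \tfrac12u^2+\varphi(u+v)\quad\text{s.t.}\quad u=0 .$$

*Start at $x=(0,2)$, $\lambda=0$, and use exact Hessians. For all $\rho\ge4$, $\mu>0$, $\bar\lambda\ge3$, $\gamma\in(0,1)$, and $\epsilon\le4/5$, Algorithm 1 repeats its initial iterate forever.*

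All hypotheses listed above hold. Indeed, $\nabla^2f$ is bounded and positive definite, the origin minimizes both $f$ and $\Phi$, and projections onto a line are regular.

Write $y=(u,v)$ and $p=u+v$. Stationarity in Step 1 reads

$$(1+\rho)u=\rho(v-2)=-\varphi'(p).$$

Since $|\varphi'|<1$, it follows that $|u|<1/5$ and $|p-2|=(2+1/\rho)|u|\le\frac94|u|<\frac12$. Thus $p>3/2$, $u\ne0$, and $\rho|v-2|=\varphi'(p)>4/5$. The stopping test fails.

In the coordinates $(u,p)$, the QP separates. Up to a constant, its objective is

$$\tfrac{1+\mu}{2}(u+\Delta u)^2+\varphi'(p)\Delta p+\tfrac12\varphi''(p)\Delta p^2 .$$

Hence $s=u+\Delta u=0$, $\lambda_{\rm QP}=0$, and $p+\Delta p=-p^3$. The last equation is the textbook overshoot of Newton's method for $\varphi$. Neither trial point is acceptable, because

$$\Phi(y+\Delta y)=\varphi(p^3)>\varphi(2)=\Phi(x),\qquad \Phi(y)\ge\varphi(2)-\tfrac94|u|+\bar\lambda|u|>\Phi(x).$$

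Step c) is therefore applied with $d=0$, and nothing changes. ◇

The cause is visible in the optimality conditions. Without inequality constraints, and for $H\succ0$, Steps 1 and 3 give

$$\left(\mu^{-1}I+AH^{-1}A^{\mathsf T}\right)(\lambda_{\rm QP}-\lambda)=r(y)+\rho AH^{-1}\Sigma(y-x).$$

The last term is absent for $\rho=0$, the case analyzed in Appendix A of [9]. For $\rho>0$, it can cancel the dual gradient $r(y)$.

The second obstacle cannot be removed by changing the dual update.

**EXAMPLE 2.2.** *Consider*

$$\min_{u,v}\ \tfrac12(u^2+v^2)\quad\text{s.t.}\quad u=0,\qquad 1-u^2-v^3/8\le0,\qquad u^2+v^2-9\le0 .$$

*Start at $x=0$, solve Step 1 globally, and use $H=I$ and $C=C^*$. For every $\rho>0$ and every rule for updating $\lambda$, all iterations satisfy $|r(y)|\ge1$.*

Here, $X=\{0\}\times[2,3]$. The point $(0,2)$ is the only local minimizer, and it is the projection of every point of the axis $v=0$. It is regular for both problems, with multiplier $4/3$ for the active inequality. LICQ for $X$ is immediate. LICQ for $F$ also holds: neither inequality has a vanishing gradient where it is active, and the determinant $uv(3v/4-4)$ of the two gradients is nonzero where both are active.

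If $x$ lies on the axis, Step 1 minimizes $(u-a)^2+v^2$ over $F$ for some $a\in\mathbb R$. On $F$ one has $v^2\ge4(1-u^2)$, and $(u-a)^2+4(1-u^2)$ is strictly concave in $u$. Hence every point of $F$ with $|u|<1$ is worse than one of the points $(\pm1,0)\in F$. If $|u|\ge1$, then $v$ can be replaced by zero without leaving $F$. Thus $y=(u,0)$ with $|u|\ge1$. The QP gives $\Delta v=0$, so $x^+$ lies on the axis again. This proves the claim.

Large weights do not help. Let $\bar\lambda=\bar\kappa\ge2(1+\rho)$. The inequality $\theta(u,v)\ge1-v^2/4$ shows that $(0,2)$ is the unique minimizer of $\Phi$. On the axis, $\Phi$ is smallest at the origin, so $x$ remains zero. Moreover,

$$\sup_\lambda V(0,\lambda)\le\tfrac12(1+\rho)<2(1+\rho)=Z(0)\le\Phi(0),$$

where the first inequality follows by inserting $(\pm1,0)$ into $L$. The duality gap thus persists for every $\rho$. ◇

A related failure to reach feasibility, for an alternating direction penalty method, appears in [11, Example 4].

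**EXAMPLE 2.3.** *Consider the scalar problem with $f=0$, $r(z)=z$, and no inequalities. Start at $x=1$, $\lambda=\rho$. If $\rho>\max\{\epsilon,2\bar\lambda/\gamma\}$, the method stalls, whichever direction is used in Step c).*

The function $\Phi(z)=\bar\lambda|z|$ is an exact penalty function. Step 1 gives $y=0$, and the stopping test fails. No point is acceptable, since $\gamma D=\gamma\rho/2>\Phi(x)$. Finally, the current multiplier is the unique maximizer of $V(1,\lambda)=\lambda-\lambda^2/(2\rho)$. In this example, $V(x,\lambda)=Z(x)=\rho/2>\Phi(x)$. ◇

## 3. Global Convergence Analysis

This section makes one amendment for each example. First, fix $\eta\in(0,1]$. The *safeguarded* version of Algorithm 1 keeps the direction $d=\lambda_{\rm QP}-\lambda$ in Step c) if

$$d^{\mathsf T}r(y)\ \ge\ \eta\,\|r(y)\|\max\{\|r(y)\|,\|d\|\}. \tag{3.1}$$

Otherwise, it uses $d=r(y)$, which always satisfies (3.1). The vector $r(y)$ is already available from Step 2, and the rest of the method is unchanged.

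Second, the requirement that $\rho$ be large is expressed by the growth condition

$$L(z)\ \ge\ L(y)+\frac c2\|z-y\|^2\qquad\text{for all } z\in F. \tag{G}$$

Third, the requirement that the weights be large is expressed by the exactness condition

$$V(x,\lambda)\ \le\ \Phi(x). \tag{E}$$

Since $L=f+P$ on $X$, one always has $V(x,\lambda)\le Z(x)$. Thus (E) follows from the inequality $Z(x)\le\Phi(x)$ on which [9] relies. Condition (G) is supplied by the following lemma.

**LEMMA 1.** *Let $M\ge0$. Condition (G) holds in each of the following cases.*

1. *The set $F$ is convex, $\nabla^2f\succeq-MI$ on $F$, and $0<c\le\rho\sigma-M$.*
2. *The Hessians of $f$ and of all components of $h$ are bounded below by $-MI$ on the convex hull of $F$, and $0<c\le\rho\sigma-M(1+\|\kappa\|_1)$.*

*Proof.* In the first case, $\nabla^2L\succeq cI$ on $F$, and local optimality gives $\nabla L(y)^{\mathsf T}(z-y)\ge0$ for $z\in F$. Taylor's formula yields (G). In the second case, $\ell=L+\kappa^{\mathsf T}h$ satisfies $\nabla\ell(y)=0$ and $\nabla^2\ell\succeq cI$ on the convex hull. Hence $L(z)\ge\ell(z)\ge\ell(y)+\frac c2\|z-y\|^2$ on $F$, and $\ell(y)=L(y)$ by complementarity. □

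**THEOREM 2.** *Let $\Phi$ be bounded below, and let LICQ for $X$ hold at some $\bar z\in X$. If (G) and (E) hold in every iteration, with a common constant $c>0$, then the safeguarded Algorithm 1 stops after finitely many iterations. The choices of $H$, $C$, and $\mu$ are arbitrary.*

*Proof.* Suppose that the method never stops. Failure of the stopping test implies

$$D\ \ge\ \delta:=\min\left\{\bar\lambda\epsilon,\ \frac{\epsilon^2}{2n\rho\|\Sigma\|}\right\}>0 .$$

Steps a) and b) lower $\Phi(x)$ by at least $\gamma\delta$, while Step c) leaves it unchanged. Thus, from some iteration on, only Step c) occurs and $x$ is fixed. Consider only these iterations, and write $r=r(y)$.

*Part 1: The residual tends to zero and the multipliers are bounded.* Set $K=\max\{1,\|A\|^2/c\}$. Condition (G) gives $L(y)=V(x,\lambda)$ and, for every $e\in\mathbb R^m$,

$$V(x,\lambda+e)-V(x,\lambda)\ \ge\ e^{\mathsf T}r+\inf_z\left\{e^{\mathsf T}A(z-y)+\frac c2\|z-y\|^2\right\}\ \ge\ e^{\mathsf T}r-\frac K2\|e\|^2 .$$

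If $r\neq0$, take $e=\alpha d$ with $\alpha=\eta\|r\|/(K\|d\|)$. By (3.1), $\alpha\le1$ and $e^{\mathsf T}r\ge\eta^2\|r\|^2/K$. The line search therefore achieves

$$V(x,\lambda^+)\ \ge\ V(x,\lambda)+\frac{\eta^2}{2K}\|r\|^2 , \tag{3.2}$$

which also holds for $r=0$.

By LICQ, each of the $2m$ signed coordinate vectors of $\mathbb R^m$ equals $Ap$ for a direction $p$ along which all inequalities active at $\bar z$ have derivative $-1$. For a small $\tau>0$, the corresponding $2m$ points $\bar z+\tau p$ lie in $F$. Inserting them into $L$ gives

$$V(x,\lambda)\ \le\ \mathrm{const}-\tau\|\lambda\|_\infty , \tag{3.3}$$

with a constant independent of $\lambda$. By (3.2) and (3.3), the dual values are nondecreasing and bounded above. Hence (3.2) gives $r\to0$, and (3.3) bounds $\lambda$.

*Part 2: The point $y$ becomes acceptable.* By (E) and $y\in F$,

$$\Phi(x)-\Phi(y)\ \ge\ L(y)-\Phi(y)\ =\ D+\lambda^{\mathsf T}r-2\bar\lambda\|r\|_1 . \tag{3.4}$$

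The last two terms tend to zero, while $(1-\gamma)D\ge(1-\gamma)\delta>0$. Eventually the right-hand side is at least $\gamma D$, and Step c) is not reached. This is a contradiction. □

In particular, suppose that the local constraint sets are convex, though possibly unbounded, and that $\nabla^2f\succeq-MI$ on $F$. Then (G) holds for every $\rho>M/\sigma$. Under the remaining hypotheses of Theorem 2, all of which are used in [9], the safeguarded method stops from every initial point.

**REMARK 3.1.** None of the three amendments can be omitted. Example 2.1 satisfies (G) and (E) but lacks the safeguard. Example 2.2 applies to the safeguarded method and satisfies (E). Example 2.3 applies to the safeguarded method and satisfies (G). The other hypotheses of Theorem 2 hold in all three examples.

## 4. Choice of the Parameters

Conditions (G) and (E) refer to the iterates. This section shows that they can be guaranteed in advance, also for non-convex local constraints.

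**THEOREM 3.** *Let $X$ be nonempty, and let all sublevel sets of $\|h(\cdot)_+\|_1$ be bounded. Assume that LICQ for $F$ holds throughout $F$, that LICQ for $X$ holds throughout $X$, and that $f+\nu\theta$ is bounded below for some $\nu\ge0$. Fix $\Sigma$, $\gamma$, $\eta$, and $\beta>0$. There exists $t>0$ with the following property. Suppose that either*

1. *$F$ is convex and $x^0$ is arbitrary, or*
2. *$\theta(x^0)\le t$, Step 1 is solved globally, and $\mu\le\beta\rho$ in all iterations.*

*Then, for every $\lambda^0$ and every sufficiently large $\rho$, there exists $w_0$ such that the safeguarded Algorithm 1 with $\bar\lambda=\bar\kappa=w\ge w_0$ stops after finitely many iterations, for every $\epsilon>0$.*

The proof uses Robinson's stability theorem [13], see also [2, Theorem 2.87], in the following form. If LICQ for $X$ holds at $\bar z\in X$, then, for $x$ near $\bar z$ and $e$ near zero, the distance from $x$ to $\{z\in F\mid r(z)=e\}$ is at most a constant times $\|r(x)-e\|_1+\|h(x)_+\|_1$.

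*Proof.* The sublevel sets of $\theta$ are compact and decrease to $X$. Covering $X$ by finitely many of Robinson's neighborhoods gives $K_1,t_0>0$ such that, whenever $\theta(x)\le t_0$ and $\|e\|\le t_0$, there exists $z\in F$ with

$$r(z)=e,\qquad\|z-x\|\le K_1\left(\theta(x)+\|e\|\right). \tag{4.1}$$

Let $0<t\le\min\{1,\gamma t_0/3\}$. A further upper bound on $t$ is imposed at the end.

*Part 1: Condition (E).* Put $\Psi=f+\nu\theta$ and $\Gamma=\Psi(x^0)-\inf\Psi$, and take $w>\nu+\Gamma/t$. Then $\Phi=\Psi+(w-\nu)\theta$ is bounded below. Since $\Phi(x)\le\Phi(x^0)$ at every iterate,

$$\theta(x)\le\theta(x^0)+t,\qquad \Phi(x)-\inf\Phi\le w\left(\theta(x^0)+t\right). \tag{4.2}$$

Thus all iterates lie in the compact set $B=\{\theta\le\theta(x^0)+1\}$, which does not depend on $\rho$ or $w$. On $B$, the distance to $X$ is at most a constant times $\theta$. This follows from (4.1) where $\theta\le t_0$, and from boundedness elsewhere. If $z\in X$ is nearest to $x\in B$, then

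$$V(x,\lambda)\le f(z)+P(z)\le f(x)+K_2(1+\rho)\,\theta(x),$$

with $K_2$ independent of $x$, $\rho$, and $w$. Hence (E) holds if also $w\ge K_2(1+\rho)$.

Because $F$ is compact, the Hessian bounds in Lemma 1 hold for some $M$. If $F$ is convex, Lemma 1 and Theorem 2 complete the proof.

*Part 2: Condition (G) in the second case.* Take $\rho\ge\max\{t^{-2},\|\lambda^0\|/t\}$, so that $1\le\rho t^2\le\rho t$. Below, the constants in $O(\cdot)$ depend only on the problem, $\Sigma$, $\gamma$, and $\beta$. By (4.2), $\theta(x)\le2t$ in every iteration. Also, $V(x,\lambda)=L(y)$, and $f$ and $\nabla f$ are bounded on $F$.

Apply (4.1) to a vector $e$ of length $3t/\gamma$ with $\lambda^{\mathsf T}e=-\|\lambda\|\|e\|$. This gives

$$V(x,\lambda)\ \le\ O(\rho t^2)-\frac{3t}{\gamma}\|\lambda\| . \tag{4.3}$$

On the other hand, $r(y)=r(x)+A(y-x)$ and Young's inequality give

$$V(x,\lambda)\ \ge\ \min_F f-2t\|\lambda\|-\frac{\|A\|^2\|\lambda\|^2}{\rho\sigma}+\frac12P(y). \tag{4.4}$$

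Consider an iteration that applies Step a) or b). By (4.2), $\gamma w\|r(y)\|_1\le\gamma D\le2wt$, and therefore

$$V(x,\lambda)=L(y)\ \ge\ \min_Ff-\frac{2t}{\gamma}\|\lambda\| .$$

Comparison with (4.3) yields $\|\lambda\|=O(\rho t)$. This estimate uses no bound on earlier multipliers, so its constant does not accumulate. The next multiplier is $\lambda$ or $\lambda+\mu r(x^+)$, and $\mu\|r(x^+)\|\le2\beta\rho t$.

Consequently, $\|\lambda\|=O(\rho t)$ initially and after every Step a) or b). At these iterates, (4.4) gives $V(x,\lambda)\ge-O(\rho t^2)$. Step c) does not decrease $V$, so this lower bound holds in all iterations. Applying (4.3) and then (4.4) shows that, in all iterations,

$$\|\lambda\|=O(\rho t),\qquad P(y)=O(\rho t^2),\qquad \|y-x\|=O(t).$$

Stationarity in Step 1 now gives

$$\|\nabla h(y)\kappa\|=\|\nabla f(y)+A^{\mathsf T}\lambda+\rho\Sigma(y-x)\|=O(\rho t),$$

where the columns of $\nabla h$ are the constraint gradients. Moreover, $\|\kappa\|_1=O(\|\nabla h(y)\kappa\|)$ uniformly over $y\in F$ and vectors $\kappa$ supported on the active set. Otherwise, normalizing $\kappa$ and passing to a limit in the compact set $F$ would contradict LICQ. Hence

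$$\rho\sigma-M(1+\|\kappa\|_1)\ \ge\ \rho\left(\sigma-O(t)\right).$$

Fix $t$ so small that the right-hand side is at least $\rho\sigma/2$. Lemma 1 gives (G) with $c=\rho\sigma/2$, and Theorem 2 applies. □

The problem in Example 2.2 satisfies all assumptions that Theorem 3 makes on the problem data. Thus the restriction on $x^0$ in the second case cannot be removed. It concerns feasibility only: $x^0$ need not be close to a minimizer.

## 5. Similarities and Differences Compared to Earlier Arguments

The count of accepted steps at the start of the proof of Theorem 2 is taken from [9]. The difference lies in excluding an infinite sequence of dual steps. For this purpose, [9] compares the proximal problem with a projection problem, eliminates active constraints by an implicit function theorem, argues that there is no duality gap, and passes to dual and primal limits. Section 3 replaces this chain by Taylor's formula and the inequalities (3.2)–(3.4). It never uses the solution of the proximal problem, and it needs no regular projections, strict complementarity, or second order conditions at minimizers of (1.1). Unlike [4], it invokes no convergence theorem for an inner solver.

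Section 4 is additional work, and Robinson's theorem is used only there. It proves the exactness inequality that [9] takes for granted, and it treats non-convex constraints, for which Lemma 1 of [9] fails.

The short argument also covers the unmodified method whenever the intermediate claims of [9] happen to be true. Indeed, (G) and (3.1) serve only to obtain $L(y)=V(x,\lambda)$ and $r(y)\to0$. Both hold if Step 1 is solved globally and $y$ converges to the proximal solution, as asserted in [9].

The individual ingredients are classical. Condition (3.1) is a gradient-relatedness test of the usual kind [1]. The quadratic lower bound on $V$ is the standard passage from strong convexity to smoothness of a dual function, as in [12]. Inequality (3.3) is a form of the familiar bound on multipliers under a constraint qualification; compare [8]. The overall organization follows the distinction between serious and null steps in bundle methods [3].

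## 6. Conclusions

The finite termination theorem of [9] is false as stated, even for convex problems with exact Hessians. With a safeguarded dual direction, termination follows from a short argument under conditions (G) and (E), a lower bound on the merit function, and LICQ at one feasible point. Under the boundedness and regularity assumptions of Theorem 3, suitable parameters enforce these conditions. The initial point is then arbitrary if the local constraint sets are convex. For non-convex sets, the result covers nearly feasible initial points with globally solved subproblems and bounded $\mu/\rho$, and no change of the dual update alone can extend it to all initial points.
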